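# Near-Linear Mistake Bounds for Discriminative Feature Feedback over Independent Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Discriminative Feature Feedback*, a teacher answers each wrong prediction with a feature that tells two examples apart. The teacher's concept consists of $m$ components, and order $m^2$ mistakes are unavoidable in general. For components with unique labels and $k$ protocol exceptions, Sabato (2023) obtained a bound of $2m(m-1)+6k$.

We show that the quadratic term disappears when the features are threshold tests on attributes whose values can be combined freely, as in $\{0,1\}^d$ or $\mathbb R^d$. The optimal mistake bound of the unique-label model is then $\Theta(m\log m+k)$, with no dependence on the dimension. If either assumption is dropped, $\Omega(m^2)$ mistakes are necessary. We also give a polynomial-time algorithm with a subquadratic bound for Boolean attributes, and an algorithm for the stochastic setting that approaches the exception rate with a sample complexity near-linear in $m$. These results rest on a counting theorem: the tilings of space by $m$ axis-parallel boxes have only $2^{O(m\log m)}$ combinatorial types, whatever the dimension.

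## 1 Introduction

A teacher who corrects a learner can often also say why the learner was wrong. Discriminative Feature Feedback (DFF), introduced by Dasgupta et al. (2018), is a model of such explanations. The learner supports each prediction with an earlier example. If the prediction is wrong, the teacher names a feature on which the two examples differ. The teacher's answers come from a cover of the domain by $m$ components, in which any two components with different labels are separated by one feature.

In this model $O(m^2)$ mistakes suffice, roughly one for each pair of components, even if there are infinitely many features. Dasgupta and Sabato (2020) proved a matching lower bound, and work on the model has since concentrated on the cost of exceptions to the protocol. To isolate the source of that cost, Sabato (2023) introduced the *unique-label model*, in which no two components share a label. She gave a randomized algorithm with at most $2m(m-1)+6k$ expected mistakes on streams with $k$ exceptions.

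One requirement of the model does almost no work in these analyses: the components must *cover* the domain. It is used only for examples that appear in the stream. On a domain such as $\{0,1\}^d$ or $\mathbb R^d$, however, it also applies to every combination of attribute values that never appears. With unique labels and threshold features, the components are disjoint boxes, so they must tile the whole space. Can a learner profit from knowing this?

In this work, we show that it can. We give a deterministic, parameter-free algorithm that makes $5k+O(m\log m)$ mistakes, and we prove that this order is optimal, even for randomized algorithms. The algorithm is not efficient. For Boolean attributes, a polynomial-time variant makes $5k+\tilde O(m^{3/2})$ mistakes. Unique labels are essential: with shared labels, $\Omega(m^2)$ mistakes are necessary even on the full Boolean cube. Lastly, in the stochastic setting, $\tilde O(m/\alpha^3)$ examples suffice to bring the expected mistake rate within $\alpha$ of the exception rate.

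Our main tool is a combinatorial result. A box in a tiling of size $m$ can have as many as $m-1$ constraints, so listing the constraints takes quadratic space. We show that the boxes can be ordered so that a typical box shares a constant fraction of its corners with its predecessors, and that such a box has a logarithmic description. Thus arbitrary tilings have descriptions about as short as those of decision trees.

## 2 Related work

The component model is due to Dasgupta et al. (2018), and exceptions were first treated by Dasgupta and Sabato (2020). The closest work to ours is Sabato (2023), whose bounds we recall in the next section. Bar Oz et al. (2025) study general teacher classes. They characterize the deterministic realizable mistake bound by a dimension $D$, and show that $k$ exceptions can cost order $kD$ mistakes. They also analyze a relaxed component model, in which the components need not cover the domain. We go in the opposite direction and exploit the cover.

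Tilings of the Boolean cube are known as subcube partitions; see Filmus et al. (2023) for background. They can be superpolynomially smaller than decision trees for the same function (Savický, 2002), so capacity bounds for trees (e.g., Leboeuf et al., 2020) do not apply to them. Alon et al. (2024) estimate the total number of subcube partitions as a function of the dimension. We need a bound in terms of the number of parts. Black et al. (2026, Lemma 3.9) show that $m$ disjoint boxes can partition $s$ given points of $\mathbb R^d$ in at most $(2mds)^{\binom m2}$ ways. For boxes that tile the space, our theorem makes the exponent linear in $m$. We are not aware of an earlier bound with a subquadratic exponent that holds in all dimensions.

Several ingredients of our proofs are classical. Parity arguments for box tilings appear in Wagon (1987) and Alon et al. (2002). The order in which we list boxes is the maximum adjacency order of Nagamochi and Ibaraki (1992). We use Weighted Majority (Littlestone and Warmuth, 1994), with experts that refer to future events by index, as in Ben-David et al. (2009). The efficient variant adapts the matrix updates of Tsuda et al. (2005) and the trace-norm analysis of Hazan et al. (2012).

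## 3 Setting and Preliminaries

Let $\mathcal X$ be the domain, $\mathcal Y$ a finite label set, and $\Phi$ a set of binary features closed under negation. A *representation* of size $m\ge2$ is a cover $\mathcal X=G_1\cup\dots\cup G_m$ by labeled components. Whenever $\ell(G_i)\ne\ell(G_j)$, it specifies a feature $\phi(G_i,G_j)=\neg\phi(G_j,G_i)$ that is true on $G_i$ and false on $G_j$. We write $G(x)$ for a component containing $x$. The representation has *unique labels* if $\ell$ is injective.

The learner first receives a labeled example $(x_0,y_0)$. Round $t\ge1$ then proceeds as follows.

- The learner sees $x_t$.
- It predicts a label, and presents as its *explanation* an earlier example $\hat x_t$ that received this label.
- If the prediction is wrong, the teacher returns the label $y_t$ and a feature $\phi_t$.

The learner thus always knows $y_t$ at the end of the round. It can evaluate any feature that it has been given.

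Each example in the stream is either *valid* or an *exception*. If $x_t$ is valid, then $y_t=\ell(G(x_t))$. If $\hat x_t$ is valid as well, then $\phi_t=\phi(G(x_t),G(\hat x_t))$. All other feedback is arbitrary. In particular, a misleading feature caused by an exceptional explanation does not count as a further exception. In the adversarial setting, the stream is arbitrary and has at most $k$ exceptions. In the stochastic setting, the examples, their labels and their exception status are drawn i.i.d., with exception probability at most $\epsilon$.

An *attribute* is a function $g:\mathcal X\to\mathbb R$. We take the features to be the tests $g(x)\le\theta$ and $g(x)>\theta$, over a possibly infinite family of attributes. This loses no generality, since a binary feature is itself an attribute. The attributes are *independent* if, for any finitely many of them, every combination of individually attainable values is attained by some example. This is a property of the domain. It does not restrict the stream or its distribution.

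A *box* is a product of nonempty intervals $(\lambda,\rho]$, called its *sides*, whose endpoints may be infinite. A *tiling* is a partition into boxes. A *halfspace* always means a set $\{z:z_v\le\theta\}$ or its complement.

**Definition 1.** A representation is *tiled* if there are attributes $g=(g_1,\dots,g_d)$ and a tiling $B_1,\dots,B_m$ of $\mathbb R^d$ such that $G_i=g^{-1}(B_i)$, and each $\phi(G_i,G_j)$ is the test $g(x)\in H$ for a halfspace $H$ that contains $B_i$ and is disjoint from $B_j$.

For instance, the leaves of a decision tree over arbitrary attributes form a tiled representation, if the teacher explains using the tests of the tree. Over independent attributes, no such structure needs to be assumed.

**Lemma 1.** *If the attributes are independent, then every representation with unique labels and nonempty components is tiled.*

*Proof.* For each complementary pair of features in the representation, fix one attribute and threshold that define it. Let $g$ list the attributes used. The thresholds divide $\mathbb R^d$ into a grid of cells. None of the features is constant, and distinct chosen thresholds on one attribute define distinct features. Hence every interval of the grid contains an attainable value of its attribute. By independence, every cell contains a point $g(x)$.

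Let $B_i$ be the intersection of the halfspaces of $\phi(G_i,G_j)$ over $j\neq i$. These boxes are pairwise disjoint unions of cells, and $g(G_i)\subseteq B_i$. Since the components cover $\mathcal X$, every cell lies in one of the boxes, and $G_i=g^{-1}(B_i)$. ∎

Empty components can be discarded. We therefore state our upper bounds for tiled representations with unique labels. For comparison, Sabato (2023) proves adversarial bounds of $m(m-1)+mk$ for general representations and $2m(m-1)+6k$ for unique labels. In the stochastic setting, she reaches a mistake rate of $\epsilon+\alpha$ for general representations with $\tilde O(m^4/\alpha^3)$ examples. Here $\tilde O$ hides logarithmic factors.

## 4 Counting tilings

A *grid box* is a box in $(0,q]^d$ with integer endpoints. Its *corners* are the $2^d$ points obtained by choosing one endpoint of each side. In this section we prove the following theorem.

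**Theorem 2.** *For $d\ge1$ and $m,q\ge2$, there are at most $(2mdq^2)^{6m}$ tilings of $(0,q]^d$ by $m$ grid boxes.*

In particular, $\{0,1\}^d$ has at most $(8md)^{6m}$ partitions into $m$ subcubes. For $d=m-1$ this is tight up to the constant in the exponent, since decision lists already give $(m-1)!$ partitions.

For a list $Q$ of grid boxes and a grid box $Z$, let $s_Q(Z)$ be the fraction of the corners of $Z$ that are also corners of some member of $Q$. In Section 4.1 we order the boxes of a tiling so that this fraction is usually large. In Section 4.2 we show that it is large for only a few boxes $Z$. Section 4.3 removes the dependence on $d$ and $q$.

### 4.1 Ordering the boxes

For a union $S$ of unit cells, let $\mathrm{odd}(S)$ be the set of integer points that are corners of an odd number of cells of $S$. Then $\mathrm{odd}(S\triangle S')=\mathrm{odd}(S)\triangle\mathrm{odd}(S')$. If $S$ is a box, then $\mathrm{odd}(S)$ is its set of corners.

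**Lemma 3.** *If $S\neq\emptyset$, then $|\mathrm{odd}(S)|\ge2^d$.*

*Proof.* We use induction on $d$; the case $d=0$ is trivial. Let $S_1,\dots,S_q$ be the slices of $S$ along the last coordinate, and put $S_0=S_{q+1}=\emptyset$. The points of $\mathrm{odd}(S)$ with last coordinate $j$ form a copy of $\mathrm{odd}(S_j\triangle S_{j+1})$. At least two values of $j$ satisfy $S_j\ne S_{j+1}$, and each contributes at least $2^{d-1}$ points. ∎

Fix a tiling $B_1,\dots,B_m$ of $B_0:=(0,q]^d$. Let $c(w)$ be the number of boxes among $B_0,\dots,B_m$ that have the point $w$ as a corner. This number is even, because every cell lies in exactly two of these boxes. For distinct $i,j\in\{0,\dots,m\}$, define
$$\mu(i,j):=2^{-d}\sum_{w\text{ a corner of both }B_i\text{ and }B_j}\frac1{c(w)-1}.$$
For disjoint index sets, put $\mu(I,J):=\sum_{i\in I,j\in J}\mu(i,j)$.

**Lemma 4.** *The weights $\mu$ have the following properties.*

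1. *If the sides of $B_i$ and $B_j$ differ in $r$ coordinates, then $\mu(i,j)\le2^{-r}$.*
2. *If $i\notin J$ and $Q=(B_j)_{j\in J}$, then $\mu(i,J)\le s_Q(B_i)$.*
3. *If $I,J$ partition $\{0,\dots,m\}$ into nonempty sets, then $\mu(I,J)\ge1$.*

*Proof.* Different intervals share at most one endpoint. So in part 1 the boxes share at most $2^{d-r}$ corners, and each contributes at most $2^{-d}$.

For part 2, each corner of $B_i$ contributes at most $2^{-d}$ to $\mu(i,J)$. It contributes nothing unless it is a corner of a member of $Q$.

For part 3, assume $0\in J$ and let $S=\bigcup_{i\in I}B_i$. Suppose that $w\in\mathrm{odd}(S)$ is a corner of $a$ boxes from $I$ and $b$ boxes from $J$. Then $a$ is odd and $a+b$ is even, so $a,b\ge1$. Thus $w$ contributes $2^{-d}ab/(a+b-1)\ge2^{-d}$. By Lemma 3 there are at least $2^d$ such points. ∎

**Lemma 5.** *The boxes $B_1,\dots,B_m$ can be ordered so that*
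$$\prod_{i=1}^m s_{(B_0,\dots,B_{i-1})}(B_i)\ge(2e)^{-m}.$$

*Proof.* Start from $B_0$, and repeatedly append a box of largest total $\mu$-weight to the boxes already listed. Renumber accordingly, and let $a_i:=\mu(i,\{0,\dots,i-1\})$.

Let $a$ be the $j$-th smallest of $a_1,\dots,a_m$. Break the list just before each of $j$ indices $i$ with $a_i\le a$. This gives $j+1$ nonempty blocks. By Lemma 4(3), the total weight between different blocks is at least $(j+1)/2$.

Now consider a block that starts at index $i\ge1$. By the greedy choice, each of its boxes has weight at most $a_i\le a$ to the earlier blocks. Hence the total weight between different blocks is at most $am$, and so $a\ge j/(2m)$.

It follows that $\prod_ia_i\ge m!/(2m)^m\ge(2e)^{-m}$. Lemma 4(2) completes the proof. ∎

### 4.2 Few boxes share many corners with a given list

**Lemma 6.** *For every real $K\ge1$ and every list $Q$ of grid boxes, possibly with repetitions,*
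$$\sum_Zs_Q(Z)^K\le\gamma^d\,|Q|^6,\qquad\text{where }\gamma:=1+q^2(3/4)^K$$
*and the sum is over all grid boxes.*

*Proof.* We use induction on $d$. The claim is clear if $d=0$ or $Q$ is empty. For $j\in\{0,\dots,q\}$, let $Q_j$ list the members of $Q$ whose last side has endpoint $j$, with that side deleted. Put $t_j:=|Q_j|/|Q|$ and $u_j:=t_j^{6/K}$. Then $t_j,u_j\in[0,1]$ and $\sum_jt_j=2$.

For $Z=Z'\times(j,j']$ we have $s_Q(Z)=\frac12\big(s_{Q_j}(Z')+s_{Q_{j'}}(Z')\big)$. Minkowski's inequality and the induction hypothesis give
$$\sum_Zs_Q(Z)^K\le\gamma^{d-1}|Q|^6\sum_{j<j'}\Big(\frac{u_j+u_{j'}}2\Big)^K.$$
It remains to bound the last sum by $\gamma$.

A term with $\min(u_j,u_{j'})\le1/2$ is at most $(3/4)^K$, and there are at most $q^2$ terms. For the other terms, we use
$$(u+u')/2\le(uu')^{1/3}\qquad\text{for }u,u'\in[1/2,1].$$
This holds at the four vertices of the square, and hence on the whole square, because the right side is concave. These terms therefore sum to at most $\sum_{j<j'}t_j^2t_{j'}^2$.

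Let $\sigma:=\sum_jt_j^2\le2$. Hölder's inequality gives $\sigma^3\le(\sum_jt_j)^2\sum_jt_j^4=4\sum_jt_j^4$. Hence
$$\sum_{j<j'}t_j^2t_{j'}^2=\frac12\Big(\sigma^2-\sum_jt_j^4\Big)\le\frac12\Big(\sigma^2-\frac{\sigma^3}4\Big)\le1,$$
since $\sigma^2-\sigma^3/4$ is increasing on $[0,2]$. ∎

*Proof of Theorem 2.* Set $K:=\log_{4/3}(dq^2)$, so that $\gamma^d\le e$. Give each sequence $Z_1,\dots,Z_m$ of grid boxes the weight
$$\prod_{i=1}^m s_{(B_0,Z_1,\dots,Z_{i-1})}(Z_i)^K.$$
Sum over $Z_m$, then over $Z_{m-1}$, and so on. By Lemma 6, the total weight is at most $e^m(m!)^6$.

By Lemma 5, every tiling has an ordering of weight at least $(2e)^{-Km}$. This is at least $(dq^2)^{-6m}$, because $\log_{4/3}(2e)<6$. The number of tilings is thus at most $e^m(m!)^6(dq^2)^{6m}\le(2mdq^2)^{6m}$. ∎

As a side consequence, consider the binary functions on $\mathbb R^d$ that are constant on each box of some tiling with at most $m$ boxes. Their VC dimension is $O(m\log(md))$. Indeed, $s\ge2$ points generate a grid with at most $s$ values per coordinate, so shattering them requires $2^s\le m2^m(2mds^2)^{6m}$.

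### 4.3 Removing the dimension

A *cut* of a tiling of $\mathbb R^d$ is a pair $(v,\theta)$ such that $\theta$ is a finite endpoint of the $v$-th side of some box. For subcube partitions, the next lemma is a case of Tarsi's lemma (Aharoni and Linial, 1986). We include a proof for boxes.

**Lemma 7.** *A tiling of $\mathbb R^d$ by $m$ boxes has at most $m-1$ cuts.*

*Proof.* In each coordinate, replace the endpoints by their ranks, with $-\infty$ becoming $0$. Name each unit cell by its lowest corner. Every cut is the lower endpoint of some box, since a box that meets another box from above must start where that box ends.

Assign to each cut $(v,\theta)$ a box whose lowest corner $\lambda$ has $\lambda_v=\theta$, with $\sum_u\lambda_u$ as small as possible. The box containing the cell $0$ is never assigned.

Suppose that a box with lowest corner $\lambda$ is assigned to two cuts. These lie in different coordinates $u,v$. Let $e_u,e_v$ be the corresponding unit vectors. The box containing the cell $\lambda-e_u$ has a lowest corner with a smaller sum. By minimality, it starts below $\lambda_v$ in coordinate $v$, so it contains the cell $\lambda-e_u-e_v$. Symmetrically, so does the box containing $\lambda-e_v$.

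These two boxes are therefore the same. This box contains $\lambda-e_u$ and $\lambda-e_v$, so it also contains $\lambda$, contradicting disjointness. ∎

We can now *normalize* a tiling of $\mathbb R^d$ by $m$ boxes into a grid tiling of $(0,m]^m$. Delete the coordinates that have no cut. In each remaining coordinate, send $-\infty$ to $0$, the $j$-th cut to $j$, and $+\infty$ to $m$. Then add uncut coordinates until there are $m$. By Theorem 2, there are at most $(2m^4)^{6m}=2^{O(m\log m)}$ normalized tilings.

Consider a halfspace that contains one box and is disjoint from another. Its threshold either equals the $j$-th cut of its coordinate, or lies between the $j$-th cut and the next. We normalize the halfspace by moving its threshold to $j$ or $j+\frac12$, respectively. This preserves which boxes it contains and which it misses. By Lemma 7, each tiling has fewer than $4m$ normalized halfspaces.

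## 5 Algorithms for the adversarial setting

Theorem 2 does not by itself give a learning algorithm, because the learner knows neither the relevant attributes nor which of its explanations are valid. Section 5.1 presents an algorithm that handles both problems, and Section 5.2 bounds its mistakes. Section 5.3 gives an efficient variant, and Section 5.4 gives lower bounds.

### 5.1 An algorithm with a near-linear mistake bound

Algorithm 1 stores at most one example $S[y]$ for each label $y$, and discards it as soon as it supports a wrong prediction. An exceptional explanation can thus elicit only one misleading feature. Labels are numbered in the order in which they are first stored.

The algorithm consults a *filter*, which decides whether a given label is *excluded* for a given example. The state of the filter changes only when the algorithm sends it a correction.

**Algorithm 1: DFF with a filter**

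1. Receive $(x_0,y_0)$. Initially no example is stored.
2. For $t=1,2,\dots$, receive $x_t$.
   - If some label $y$ has a stored example and is not excluded for $x_t$, predict $y$ with explanation $S[y]$. On a mistake:
     - send the *positive correction* $(y,x_t,\phi_t)$ and discard $S[y]$.
   - Otherwise, predict $y_0$ with explanation $x_0$. On a mistake:
     - if $y_t$ has no stored example, set $S[y_t]\leftarrow x_t$;
     - otherwise, send the *negative correction* $(y_t,x_t)$.

Each correction disputes an answer that the filter gave in that round. A positive correction concerns a label that was not excluded, and a negative correction concerns one that was.

Our first filter keeps the list $\psi_1,\psi_2,\dots$ of features received in positive corrections, including repetitions. A *pattern* is a finite set $A\subseteq\mathbb N\times\mathbb N$. It excludes label number $a$ for $x$ if some already listed feature $\psi_b$ is true on $x$ and $(a,b)\in A$.

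For $m,N\ge2$, let $\mathcal A_{m,N}$ be the set of patterns obtained by the following steps.

- Choose a tiling of $(0,m]^m$ by $m$ grid boxes.
- Give each box a number in $[N]$, or no number.
- Choose at most $4m$ pairs $(b,H)$, where $b\in[N]$ and $H$ is a halfspace of $\mathbb R^m$ with threshold in $\{1,\frac32,\dots,m-1\}$.
- Include $(a,b)$ whenever $(b,H)$ was chosen and a box numbered $a$ is disjoint from $H$.

By Theorem 2,
$$\ln|\mathcal A_{m,N}|\le\ln\big((2m^4)^{6m}(N+1)^m(4m^2N+1)^{4m}\big)=O(m\log(mN)).\tag{1}$$

The *majority filter* gives each pattern the initial weight
$$\pi(A):=\sum_{m,N\ge2}\frac{\mathbb I[A\in\mathcal A_{m,N}]}{m^2N^2|\mathcal A_{m,N}|}.$$
These weights sum to less than one. The filter returns an answer supported by at least $49\%$ of the current weight. The slack lets it find such an answer deterministically from finitely many terms. On a correction, it halves the weight of every pattern that agreed with the disputed answer. If the correction is positive, it then appends the feature to its list.

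**Theorem 8.** *Suppose that a tiled representation of size $m$ with unique labels explains the stream up to $k$ exceptions. Then Algorithm 1 with the majority filter makes at most $5k+O(m\log m)$ mistakes. The algorithm is deterministic and needs neither $m$ nor $k$ as input.*

### 5.2 Bounding the mistakes

Fix a finite prefix of the stream, with $M$ mistakes and $U$ corrections. A negative correction is *clean* if $x_t$ is valid. A positive correction is clean if both $x_t$ and the explanation are valid. Let $f$ be the number of corrections that are not clean. The first lemma holds for any filter.

**Lemma 9.** *If $U\le2.47f+D\ln(m(M+2))$ for some $D\ge m$, then $M\le5k+O(D\log D)$.*

*Proof.* Each mistake either sends a correction or stores an example, and never both. Each stored example is discarded by its own positive correction, or remains stored at the end. At most $m$ of the remaining examples are valid.

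An exception accounts for at most one unclean correction or one remaining example, and not both. Hence $f\le k$, and at most $k-f$ remaining examples are exceptions. Therefore
$$M\le2U+m+k-f\le4.94k+m+2D\ln m+2D\ln(M+2).$$
Substitute $2D\ln(M+2)\le2D\ln(200D)+(M+2)/100$, and use $4.94/0.99<5$. ∎

Next we identify a pattern that is rarely penalized. Call a listed feature *clean* if it was given for a valid example and a valid explanation. Call it a *key feature* if it is clean and no earlier clean feature has the same normalized halfspace. There are fewer than $4m$ key features.

Let $A^*$ consist of the pairs $(a,b)$ such that $\psi_b$ is a key feature, and $a$ is the number of a label $\ell(G_i)$ whose box $B_i$ is disjoint from the halfspace of $\psi_b$.

**Lemma 10.** *If at most $N$ labels and $N$ features have been numbered, then $A^*\in\mathcal A_{m,N}$. Moreover, for every valid $x_t$:*

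1. *$A^*$ does not exclude $y_t$ for $x_t$.*
2. *Suppose that a wrong label is predicted with a valid explanation, and the resulting feature is listed. If $A^*$ did not exclude that label, then the feature is a key feature.*

*Proof.* Membership follows by normalizing the tiling and the halfspaces of the key features.

Let $x_t\in G_i$. If a key feature is true on $x_t$, its halfspace meets $B_i$ at $g(x_t)$. This proves part 1.

For part 2, let the explanation lie in $G_j$. The halfspace of $\phi_t$ contains $B_i$ and misses $B_j$. An earlier key feature with the same normalized halfspace would have the same two properties. It would be true on $x_t$, and $A^*$ would have excluded $\ell(G_j)$. ∎

*Proof of Theorem 8.* Take $N=M+2$. By Lemma 10, the weight of $A^*$ is halved at most $f+4m$ times. Each correction multiplies the total weight by at most $1-0.49/2=0.755$. Hence
$$\pi(A^*)\,2^{-(f+4m)}\le0.755^{\,U}.$$
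Since $\ln2/\ln(1/0.755)<2.47$, Eq. (1) gives $U\le2.47f+O(m\log(mN))$. Apply Lemma 9 with $D=O(m)$. ∎

### 5.3 An efficient algorithm for Boolean attributes

Now suppose that the attributes take values in $\{0,1\}$. The features are then literals, identified by an attribute and a value, so the learner can recognize a repeated feature. Restricting a tiling to $\{0,1\}^d$ gives a partition into at most $m$ subcubes.

**Theorem 11.** *Under the assumptions of Theorem 8, with Boolean attributes and with $m$ given, there is a filter with which Algorithm 1 makes at most $5k+O(m^{3/2}\log^{5/2}m)$ mistakes. It is deterministic, and each round takes $\mathrm{poly}(m,k)$ time and feature evaluations.*

In place of Theorem 2 we use a bound on the trace norm $\|\cdot\|_*$. Let $F$ be the matrix with a row for each subcube and a column for each literal. An entry is $1$ if the literal is false on the entire subcube, and $0$ otherwise.

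**Lemma 12.** $\|F\|_*=O(m\log^{3/2}m)$.

*Proof.* View the partition as a tiling of $B_0=(0,2]^d$, and add a zero row for $B_0$. By Lemma 4(3), every split of the boxes into two nonempty sets is crossed by a pair of weight at least $(m+1)^{-2}$. By Lemma 4(1), this pair differs in at most $2\log_2(m+1)$ sides. Such pairs therefore contain a spanning tree.

Order the rows by a depth-first traversal of this tree from $B_0$. The total number of side changes between consecutive rows is at most $4m\log_2(m+1)$. Each maximal run of ones in a column starts at its own side change. So there are $O(m\log m)$ runs in total.

Split each run into $O(\log m)$ disjoint dyadic intervals. Then $F=PR^\top$, where $P$ records which dyadic intervals contain each row, and $R$ records which are used by each column. These $0/1$ matrices have $O(m\log m)$ and $O(m\log^2m)$ ones, respectively. The trace norm of a product is at most the product of the Frobenius norms, which proves the claim. ∎

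The *matrix filter* lists the distinct features $\psi_1,\psi_2,\dots$ that it receives. It keeps a symmetric matrix $L$, with an index $r_a$ for each label number and an index $c_b$ for each feature number. Initially $L$ is diagonal, with entry $-2\ln(i+1)$ at both $r_i$ and $c_i$. Only the finite block that has been modified needs to be stored.

Put $W:=\exp(L)$, $\beta:=\lceil\sqrt m\rceil$ and $\eta:=1/(24\beta)$. Let $E_{ab}$ have ones at $(r_a,c_b)$ and $(c_b,r_a)$, and zeros elsewhere. The filter acts as follows.

- It excludes label $a$ for $x$ if some listed $\psi_b$ is true on $x$ and $W(r_a,c_b)\ge1/2$.
- On a negative correction, it takes such a $b$ and subtracts $\eta E_{ab}$ from $L$.
- On a positive correction with a new feature, it only lists the feature. If the feature is a listed $\psi_b$ that is true on $x$, it adds $\eta E_{ab}$ to $L$. Otherwise it does nothing.
- After an update, as long as some diagonal entry of $W$ exceeds $2\beta$, it subtracts $1/4$ from that entry of $L$. We call this a *diagonal step*.

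*Proof of Theorem 11.* Fix a prefix of the stream and let $N=M+2$. Restrict all matrices to the indices $r_i,c_i$ with $i\le N$. Let $A$ be the $N\times N$ matrix whose $(a,b)$ entry is the entry of $F$ for label $a$ and feature $\psi_b$, or zero if there is no such entry. Each column of $A$ has at most $m$ ones, and by Lemma 7 so does each row. Define
$$W^*:=\begin{pmatrix}(AA^\top)^{1/2}&A\\A^\top&(A^\top A)^{1/2}\end{pmatrix}.$$
The singular value decomposition of $A$ shows that $W^*$ is positive semidefinite, with trace $\tau=2\|A\|_*\le2\|F\|_*$. Its diagonal entries are at most $\beta$, because $Y_{ii}^2\le(Y^2)_{ii}$ for any symmetric $Y$.

Consider the potential
$$\Delta:=\operatorname{tr}(W^*\ln W^*-W^*L-W^*+W).$$
It is nonnegative by Klein's inequality. Its initial value satisfies $\Delta_0\le\tau\ln(1+\tau)+2\tau\ln(N+1)+2$.

Let $Y$ be symmetric, with spectral norm at most $1$. We have $e^Y\preceq I+Y+Y^2$, and the Golden–Thompson inequality states that $\operatorname{tr}e^{L+Y}\le\operatorname{tr}(e^Le^Y)$. Thus adding $Y$ to $L$ changes $\Delta$ by at most
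$$\operatorname{tr}\big((W-W^*)Y\big)+\operatorname{tr}(WY^2).$$
For a diagonal step at index $i$, this is at most $-\frac3{16}W_{ii}+\frac\beta4\le-\frac\beta8$. For an update $Y=\pm\eta E_{ab}$, it is at most
$$\pm2\eta\big(W(r_a,c_b)-A_{ab}\big)+4\beta\eta^2.$$

Call an update *right* if it adds $\eta E_{ab}$ with $A_{ab}=1$, or subtracts it with $A_{ab}=0$. Additions occur only when $W(r_a,c_b)<1/2$, and subtractions only when $W(r_a,c_b)\ge1/2$. Hence a right update changes $\Delta$ by at most $-5\eta/6$, and any other update changes it by at most $7\eta/6$.

A clean negative correction causes a right update, since $\psi_b$ is true at a point of the subcube with label $a$. A clean positive correction supplies a literal that is true on $x_t$ and false on the subcube of the predicted label. It therefore causes a right update or lists a new feature. By Lemma 7, $F$ has fewer than $2m$ nonzero columns, so the latter happens fewer than $2m$ times.

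At most $f$ updates are not right. Since $\Delta\ge0$, there are at most $1.4f+29\beta\Delta_0$ right updates. By Lemma 12,
$$U\le2.4f+2m+29\beta\Delta_0\le2.4f+O\big(m^{3/2}\log^{3/2}m\cdot\log(mN)\big).$$
Lemma 9 now gives the mistake bound.

The potential also bounds the number of diagonal steps by $\mathrm{poly}(m,k)$. So the stored block of $L$ has polynomial size and norm, and the entries of $W$ can be computed to within $10^{-3}$ in polynomial time. With this accuracy, the bounds on the change in $\Delta$ become $-\beta/9$, $-0.83\eta$ and $1.17\eta$. The coefficient $2.4$ becomes at most $2.41$, and Lemma 9 still applies. ∎

### 5.4 Lower bounds

We now show that Theorem 8 has the optimal order, and that both assumptions of Lemma 1 are needed for it. Part 3 below is a form of the lower bound of Dasgupta and Sabato (2020), included for comparison.

**Theorem 13.** *Let $m\ge7$. In each of the following cases there is a domain on which every randomized algorithm makes the stated expected number of mistakes, for some fixed stream and some representation of size at most $m$.*

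1. *Independent Boolean attributes, unique labels and $k$ exceptions: $\Omega(m\log m+k)$.*
2. *Independent Boolean attributes, two labels and no exceptions: $\Omega(m^2)$.*
3. *Dependent Boolean attributes, unique labels and no exceptions: $\Omega(m^2)$.*

An *instance* is a representation together with an exception-free stream $x_0,\dots,x_T$.

**Lemma 14.** *Consider $2^T$ instances with the same $(x_0,y_0)$ and distinct label sequences. Suppose that for each $t\geq1$:*

- *The labels $y_0,\dots,y_{t-1}$ determine $x_t$, and leave at most two possibilities for $y_t$.*
- *For each $s<t$ with $y_s\ne y_t$, the labels $y_0,\dots,y_t$ leave at most two possibilities for $\phi(G(x_t),G(x_s))$.*

*Then every algorithm makes at least $T/50$ expected mistakes on a uniformly random instance.*

*Proof.* Fix the randomness of the algorithm. Record for each round whether it was a mistake, and for each mistake record two bits that identify the label and the feature. This record suffices to replay the run, so it determines the instance. The number of records with at most $T/10$ mistakes is at most
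$$\sum_{j\le T/10}\binom Tj4^j\le32^{T/10}(1+4/32)^T\le1.6^T.$$
The expected number of mistakes is thus at least $(1-0.8^T)T/10\ge T/50$. ∎

*Proof of Theorem 13.* **Part 1.** Use the domain $\{0,1\}^{\mathbb N}$. Let $h$ be the largest power of two with $2h\le m$. Choose $h-1$ attributes, called pivots, in a fixed order, and $h$ further attributes, called items. An instance places each item in one of the $h$ gaps defined by the pivots. Items in the same gap are ordered by index. There are $2^T$ instances, where $T=h\log_2h$.

Let $G_v$ contain the examples in which $v$ is the first attribute in this order that equals $1$. One more component, placed last, contains the examples in which all these attributes are $0$. The components have distinct labels. The feature $\phi(G_u,G_v)$ is "$g_u=1$" if $G_u$ precedes $G_v$, and "$g_v=0$" otherwise.

The stream starts with the all-zero example, and then locates each item by binary search among the pivots. To compare two attributes, it presents the example in which exactly those two equal $1$. Its label reveals which comes first. Lemma 14 applies and gives $\Omega(m\log m)$ mistakes. Finally, append $k$ new examples as exceptions, each with an independent uniform choice between two labels. They cause at least $k/2$ further expected mistakes.

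**Part 2.** Let $h=\lfloor m/7\rfloor$. Use the full cube on attributes $a_1,\dots,a_h$, $b_1,\dots,b_h$ and $s_1,\dots,s_{h-1}$, and set $s_0=0$, $s_h=1$. The integer equations
$$s_i=s_{i-1}+a_i\qquad(i\in[h])$$
have exactly $h$ Boolean solutions $p_1,\dots,p_h$ for $(a,s)$. In $p_i$, the vector $a$ is the $i$-th unit vector. For each matrix $\Gamma\in\{0,1\}^{h\times h}$, define the following components.

- For each equation and each violating assignment to its attributes, the examples that extend this assignment form a component with label $0$. There are at most $5h$ of these.
- $R_i$, with label $1$, requires $(a,s)=p_i$, and $b_j=0$ for all $j$ with $\Gamma_{ij}=0$.
- $C_j$, with label $0$, requires $b_j=1$, and $a_i=0$ for all $i$ with $\Gamma_{ij}=1$.

These components cover the cube. Indeed, an example with $(a,s)=p_i$ that is outside $R_i$ has $b_j=1$ for some $j$ with $\Gamma_{ij}=0$, and then it lies in $C_j$.

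Each $R_i$ is separated from each component of the first kind by an attribute on which $p_i$ differs from the violating assignment. We take $\phi(R_i,C_j)$ to be "$a_i=1$" if $\Gamma_{ij}=1$, and "$b_j=0$" otherwise. This is a representation of size at most $7h$.

The stream starts with $(p_1,0)\in R_1$, and continues with all examples $(p_i,e_j)$ in a fixed order. Such an example lies only in $R_i$ if $\Gamma_{ij}=1$, and only in $C_j$ otherwise. Lemma 14 applies with $T=h^2$.

**Part 3.** Let the domain consist of the set $x_0=\{1\}$ and all pairs $\{i,j\}\subseteq[m]$. Allow all Boolean attributes. An instance puts $x_0$ in $G_1$, and each pair $\{i,j\}$ in one of $G_i,G_j$. The components have distinct labels.

For $i<j$, let $\phi(G_i,G_j)$ be true on $\{i,j\}$ exactly when this pair is in $G_i$. On any other example $x$, let it be true exactly when $i\in x$. The stream lists all pairs, and Lemma 14 applies with $T=\binom m2$. ∎

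## 6 The stochastic setting: a near-linear sample complexity

On an i.i.d. stream of length $n$, Theorem 8 gives an expected mistake rate of $5\epsilon+O(m\log m/n)$. We now remove the factor $5$, while keeping the dependence on $m$ near-linear. Like the stochastic algorithm of Sabato (2023), our algorithm is not efficient.

**Theorem 15.** *Suppose that the stream is i.i.d., and that a tiled representation of size $m$ with unique labels explains it up to an exception rate of $\epsilon$. There is an algorithm that, given $m$, $n$ and $\alpha\in(0,1)$, has expected mistake rate at most $\epsilon+\alpha$ whenever*
$$n\ge C\Big(\frac m{\alpha^3}+\frac{m\log(m/\alpha)}{\alpha^2}\Big),$$
*where $C$ is a universal constant.*

The *pool* of a label consists of the first $s:=\lceil8\ln(mn)/\alpha\rceil$ examples that receive it. A label becomes *available*, and is numbered, when its pool is full.

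An *expert* is a pair $E=(A,\Lambda)$, where $A\in\mathcal A_{m,n}$ and $\Lambda\subseteq[n]$ has at most $m$ elements. In round $t$, it proposes the set $S_t(E)$ of available labels that are numbered in $\Lambda$ and not excluded by $A$ for $x_t$. By Eq. (1), the set $\mathcal E$ of experts satisfies $\ln|\mathcal E|=O(m\log(mn))$.

An expert may propose several labels, so we cannot simply follow its prediction. We instead reward it for proposing the right label, with a discount for proposing other labels that the learner might predict. For a vector $p$ of numbers in $[0,1]$ indexed by the available labels, define
$$r_t(E,y,p):=\mathbb I[y\in S_t(E)]\prod_{c\in S_t(E)\setminus\{y\}}\frac{\alpha}{p_c+\alpha}.$$

**Lemma 16.** *For every distribution $w$ on experts, there is a vector $p$ with $\sum_yp_y\le1$ such that $p_y\ge\mathbb E_{E\sim w}[r_t(E,y,p)]-\alpha$ for all available $y$.*

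*Proof.* Let $R_y(p):=\mathbb E_{E\sim w}[r_t(E,y,p)]$. By Brouwer's fixed point theorem, some $p$ satisfies $p_y=\max\{0,R_y(p)-\alpha\}$ for all $y$. Put $u_y:=p_y/(p_y+\alpha)$. Then $p_y=u_yR_y(p)$, so
$$\sum_yp_y=\mathbb E_{E\sim w}\sum_{y\in S_t(E)}u_y\prod_{c\in S_t(E)\setminus\{y\}}(1-u_c)\le1.$$
The inequality holds because the inner sum is the probability that exactly one of several independent events occurs. ∎

The algorithm keeps a distribution $w_t$ on experts. In round $t$, it takes the vector $p_t$ given by Lemma 16.

- With probability $p_{t,y}$, it predicts $y$, with a uniformly random explanation from the pool of $y$. On a mistake it appends the feature to its list.
- With the remaining probability, it predicts $y_0$ with explanation $x_0$ and ignores any feature.

It then updates $w_t$ by exponential weights, with rewards $r_t(E):=r_t(E,y_t,p_t)\in[0,1]$. For every reward sequence in $[0,1]$ and every $E^*\in\mathcal E$, this update guarantees (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2)
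$$\sum_{t=1}^n\mathbb E_{E\sim w_t}[r_t(E)]\ge\sum_{t=1}^nr_t(E^*)-\sqrt{n\ln|\mathcal E|/2}.\tag{2}$$

*Proof of Theorem 15.* Call an available label *trusted* if at least an $\alpha/2$ fraction of its pool is valid. There are at most $m$ trusted labels. Let $\Lambda^*$ be the set of their numbers, and let $E^*=(A^*,\Lambda^*)$, with $A^*$ defined as for Lemma 10. That lemma does not depend on how predictions are chosen. Although $E^*$ depends on the whole run, $S_t(E^*)$ is determined by $x_t$ and the past, including the exception status of past examples.

Call round $t$ *regular* if $x_t$ is valid and $y_t$ is already trusted. We first bound the expected number of other rounds.

- Exceptions contribute at most $\epsilon n$.
- Valid examples whose label is not yet available contribute at most $ms$.
- Valid examples with a label $y$ such that $\mathbb P[\text{valid}\mid Y=y]<\alpha$ contribute at most $\alpha n$.
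- There are at most $m$ other labels. By the Chernoff bound, each becomes available without being trusted with probability at most $e^{-\alpha s/8}\le1/(mn)$. This contributes at most $1$.

In a regular round, let $z_t:=\sum_{c\in S_t(E^*)\setminus\{y_t\}}p_{t,c}$. By Lemma 10(1), $y_t\in S_t(E^*)$, and so $r_t(E^*)\ge1-z_t/\alpha$.

Condition on the past and on the current example, its label and its status. With probability at least $z_t\alpha/2$, the learner predicts a wrong label from $S_t(E^*)$ with a valid explanation. By Lemma 10(2), it then obtains a key feature. There are fewer than $4m$ key features, so $\mathbb E\sum_{t\text{ regular}}z_t\le8m/\alpha$. Therefore
$$\mathbb E\sum_{t=1}^nr_t(E^*)\ge(1-\epsilon-\alpha)n-ms-1-8m/\alpha^2.$$

By Lemma 16, the conditional probability of a correct prediction in round $t$ is at least $\mathbb E_{E\sim w_t}[r_t(E)]-\alpha$. This also holds when $y_t$ is unavailable, since all rewards are then zero. Combining this with Eq. (2), the expected mistake rate is at most
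$$\epsilon+2\alpha+\frac{ms+1+8m/\alpha^2}{n}+O\Big(\sqrt{\frac{m\log(mn)}n}\Big).$$
For $n$ as in the theorem, this is at most $\epsilon+3\alpha$. Running the algorithm with $\alpha/3$ in place of $\alpha$ completes the proof. ∎

## 7 Conclusions

Over independent attributes, unique labels force the components to tile the domain. We showed that tilings have short descriptions, and that this lowers the optimal mistake bound of Discriminative Feature Feedback to $\Theta(m\log m+k)$. The unique-label model was introduced to reduce the cost of exceptions, but on these domains it also reduces the cost of learning from a perfect teacher by a factor of order $m/\log m$.

Three questions remain open. The first is whether a polynomial-time algorithm can attain a near-linear bound. The second is the optimal dimension-free bound for tiled representations with shared labels, such as decision trees with two labels; our quadratic lower bound for shared labels uses overlapping components. The third is whether the dependence on $\alpha$ in Theorem 15 can be improved to $\alpha^{-2}$.
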